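\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Elementary GMM Asymptotics for Multivariate Rough Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Dugo, Giorgio, and Pigato describe a system of log-volatilities by a multivariate fractional Ornstein-Uhlenbeck process, and show that a Generalized Method of Moments estimator of its parameters is consistent and, for Hurst exponents below $3/4$, asymptotically normal. We give a short, self-contained proof of this result.

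We write the cross-covariance as the mean increment of a power function over a centered random step, so that its decay follows from Taylor's formula. One row-sum bound then handles both the unknown mean and the central limit theorem. No Malliavin calculus, ergodic theorem, or limit theorem for dependent sequences is used.

The same formula settles the rank condition on which the original result relies: any six lags identify all the parameters, locally and globally.
\end{abstract}

\noindent\textbf{Keywords:} rough volatility, multivariate time series, method of moments, identification.

\section{Introduction}

We revisit the large-sample theory of the Generalized Method of Moments (GMM) estimator that Dugo et al.\ (2024b) propose for the multivariate fractional Ornstein-Uhlenbeck (mfOU) process. This process extends the rough volatility model of Gatheral et al.\ (2018) to several assets, and is driven by the multivariate fractional Brownian motion (mfBm) of Lavancier et al.\ (2009) and Amblard et al.\ (2010). The estimator fits finitely many cross-covariances. The main theorem of Dugo et al.\ (2024b), their Proposition 3, gives its consistency and asymptotic normality.

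The original proof takes its probabilistic content from the companion paper Dugo et al.\ (2024a). There the cross-covariance is computed as a double integral (Theorem 2.2) and expanded at infinity (Theorem 2.3). Ergodicity and limiting variances are deduced (Lemma 2.4, Theorem 3.3), and normality is obtained with Malliavin calculus and Stein's method (Theorems 3.5 and 3.6). The last step can be replaced by a general limit theorem, such as that of Arcones (1994) for functionals of Gaussian vectors, or that of Hannan (1976) for serial covariances, but the work then lies in the proof of that theorem. In one dimension, Barboza and Viens (2017) use the Breuer-Major theorem, and Haress and Hu (2020) use Malliavin calculus.

\smallskip\noindent
\textbf{Contribution:} We prove the theorem directly from the covariance of the mfBm, in three steps.

First, the lack of memory of the exponential law turns the cross-covariance into a multiple of $\E[w(t+Z)-w(t)]$, where $w$ is a power function and $\E Z=0$. This replaces the double integral and its expansion. For the autocovariance, where $Z$ is symmetric, the formula is known (see Garnier and S{\o}lna 2017), and the decay goes back to Cheridito et al.\ (2003). Our observation is that $Z$ remains centered when the two mean-reversion speeds differ.

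Second, a linear combination of sample covariances is a Gaussian quadratic form, whose eigenvalues we bound by row sums. This replaces the Malliavin-Stein argument. The device is classical for quadratic variations; see Istas and Lang (1997) and Viitasaari (2015, Corollary 2.1 and Theorem 2.8). The same bound disposes of the sample mean.

Third, we linearize the moments, as in Hansen (1982) and Newey and McFadden (1994). One inequality then locates every critical point of the loss near the true parameter, and no Hessian is needed.

Separately, we prove the rank condition that Dugo et al.\ (2024b, Remark 1) state without proof, and the global identification that they leave aside. For one component and three lags, Barboza and Viens (2017) obtain identification for a small time step and bounded mean reversion, while Haress and Hu (2020) examine the Jacobian numerically. We need six lags but no such restriction. The tool is the classical counting of zeros by Rolle's theorem, which Cai (2026) also uses to identify mixed fractional Brownian motions.

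\smallskip\noindent
\textbf{Outline:} Section \ref{sec:model} recalls the process and computes its covariance. Section \ref{sec:est} states the results on the estimator, and Section \ref{sec:concl} sums up. Appendix \ref{app:gmm} proves the main theorem, using only Proposition \ref{prop:cov}. Appendix \ref{app:id} treats identification.

\section{The Model}\label{sec:model}

Let $H\in(0,1)^N$, with $H_{i,j}:=H_i+H_j\ne1$ for all $i,j$. Let $\rho$ be a symmetric matrix with unit diagonal and $\eta$ an antisymmetric matrix. The mfBm $(W_t^1,\dots,W_t^N)_{t\in\R}$ is the continuous centered Gaussian process with
\begin{equation}\label{eq:mfbm}
\E[W_s^iW_t^j]=w_{i,j}(s)+w_{i,j}(-t)-w_{i,j}(s-t),
\qquad
w_{i,j}(t)=\tfrac12(\rho_{i,j}+\eta_{i,j}\sgn t)\,|t|^{H_{i,j}}.
\end{equation}
The parameters are called admissible when this is a covariance function. Given $\alpha_i,\nu_i>0$ and $\mu_i\in\R$, the mfOU process is
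\begin{equation}\label{eq:mfou}
Y_t^i=\mu_i+\nu_i\int_{-\infty}^te^{-\alpha_i(t-s)}\,dW_s^i
=\mu_i+\nu_i\int_0^\infty\alpha_ie^{-\alpha_iu}\,(W_t^i-W_{t-u}^i)\,du,
\end{equation}
where the pathwise integral has been integrated by parts. The last integral converges absolutely in $L^2$, since $\|W^i_t-W^i_{t-u}\|_{L^2}=u^{H_i}$. As $W$ has stationary increments, $Y$ is a stationary Gaussian process with mean $\mu$. Put $\gamma_{i,j}(t)=\Cov(Y_t^i,Y_0^j)$. The letter $C$ denotes constants that may change from line to line.

\begin{prop}\label{prop:cov}
Let $Z$ have density
$\big(\alpha_i^2e^{\alpha_iz}\mathbf 1_{z<0}+\alpha_j^2e^{-\alpha_jz}\mathbf 1_{z>0}\big)/(\alpha_i+\alpha_j)$.
Then, for all $t\in\R$,
\begin{equation}\label{eq:cov}
\gamma_{i,j}(t)=\nu_i\nu_j\,\E\big[w_{i,j}(t+Z)-w_{i,j}(t)\big],
\end{equation}
and $|\gamma_{i,j}(t)|\le C(1+|t|)^{H_{i,j}-2}$.
\end{prop}

\begin{proof}
Write $w=w_{i,j}$, and let $U,V$ be independent exponential variables with rates $\alpha_i,\alpha_j$. By \eqref{eq:mfbm}, \eqref{eq:mfou}, and Fubini's theorem,
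\[
\gamma_{i,j}(t)=\nu_i\nu_j\,\E\big[w(t-U)+w(t+V)-w(t+V-U)-w(t)\big].
\]
By lack of memory, the law of $V-U$ is the mixture of those of $V$ and $-U$ with weights $p=\alpha_i/(\alpha_i+\alpha_j)$ and $1-p$. After subtraction, $-U$ is left with weight $p$ and $V$ with weight $1-p$. This mixture is the law of $Z$, which proves \eqref{eq:cov}. Moreover,
\[
\E Z=-p/\alpha_i+(1-p)/\alpha_j=0.
\]
For $t\ne0$ and $z\in\R$ we have
\[
|w(t+z)-w(t)-zw'(t)|\le C|t|^{H_{i,j}-2}z^2.
\]
Indeed, by homogeneity we may take $t=\pm1$. The bound then holds for $|z|\le1/2$ by Taylor's formula, and for $|z|\ge1/2$ because $H_{i,j}<2$. Setting $z=Z$ and taking expectations gives $|\gamma_{i,j}(t)|\le C|t|^{H_{i,j}-2}$. Finally, $\gamma_{i,j}$ is bounded by stationarity.
\end{proof}

Collect $\alpha_i,\nu_i,H_i$ and $\rho_{i,j},\eta_{i,j}$, $i<j$, in a vector $\theta$. Formula \eqref{eq:cov} defines $\gamma_{i,j}(t;\theta)$ on the whole open set
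\[
\mathcal O=(0,\infty)^{2N}\times(0,1)^N\times\R^{N(N-1)}.
\]
This function is smooth in $\theta$. To see this, write \eqref{eq:cov} as an integral in $z$: locally in $\theta$, each $\theta$-derivative of the integrand is bounded by $C(1+t^2)e^{-\varepsilon|z|}$ for some $\varepsilon>0$.

\section{Estimation method}\label{sec:est}

\subsection{Consistency and asymptotic normality}

We observe $Y_\Delta,\dots,Y_{n\Delta}$, with $\Delta>0$ fixed and $\mu$ unknown. Fix a finite set of lags $\cL\subset\{0,1,2,\dots\}$. With $\hat\mu$ the sample mean, let
\[
\hat\gamma_{i,j;n}^k=\frac1{n-k}\sum_{\ell=1}^{n-k}\big(Y^i_{(\ell+k)\Delta}-\hat\mu_i\big)\big(Y^j_{\ell\Delta}-\hat\mu_j\big).
\]
Stack these numbers in a vector $\hat\gamma_n$, over $k\in\cL$ and $1\le i,j\le N$, keeping only $i\le j$ when $k=0$. Stack the $\gamma_{i,j}(k\Delta;\theta)$ in the same way in $\gamma(\theta)$. The GMM loss is
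\[
\cT_n(\theta)=(\hat\gamma_n-\gamma(\theta))^T\,\cW_n\,(\hat\gamma_n-\gamma(\theta)),
\]
where $\cW_n$ is symmetric, positive semidefinite, and possibly random. Let $\theta_0$ be the true parameter, and put $J(\theta)=-\partial\gamma(\theta)/\partial\theta$ and $J_\gamma=J(\theta_0)$.

\begin{prop}[Dugo et al.\ 2024b, Proposition 3]\label{prop:main}
Suppose that $H_{i,j}\ne1$ for all $i,j$, that $\cW_n$ converges in probability to a constant matrix $\cW$, and that $M=J_\gamma^T\cW J_\gamma$ is invertible. Let $B$ be a sufficiently small closed ball centered at $\theta_0$. Let $\hat\theta_n$ be a minimizer of $\cT_n$ on $B$, or any estimator that is a critical point of $\cT_n$ in $B$ with probability tending to one. Then, as $n\to\infty$,
\begin{enumerate}[label=\Roman*.]
\item $\hat\theta_n\overset{p}{\to}\theta_0$;
\item if $\max_iH_i<3/4$, then
\[
\sqrt n\,(\hat\theta_n-\theta_0)\overset{d}{\to}N(0,\Sigma),
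\qquad
\Sigma=M^{-1}J_\gamma^T\cW\,\Gamma\,\cW J_\gamma M^{-1},
\]
where $\Gamma=\lim_n n\Cov(\hat\gamma_n)$. With $r_{i,j}(\ell)=\gamma_{i,j}(\ell\Delta;\theta_0)$, its entries are
\begin{equation}\label{eq:Gamma}
\Gamma_{(i,j,k),(i',j',k')}=\sum_{\ell\in\mathbb Z}
\big[r_{i,i'}(\ell+k-k')\,r_{j,j'}(\ell)+r_{i,j'}(\ell+k)\,r_{j,i'}(\ell-k')\big].
\end{equation}
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:gmm}.

\begin{remark}
The hypotheses are those of the original. There, $M^{-1}$ appears in the statement and in the proof of both parts, and full rank of $J_\gamma$ is invoked in the accompanying Remark 1. Some such condition is necessary, as $\cW_n=0$ shows. The estimator analyzed there is a solution of the first-order condition, found by a search started near $\theta_0$. The ball $B$ makes this precise; see also Remark \ref{rem:start}.
\end{remark}

\subsection{Parameter identification}

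\begin{prop}\label{prop:id}
Suppose that $H_{i,j}\ne1$ for all $i,j$ at $\theta_0$, and that $\cL$ has at least six elements. Then, for every $\Delta>0$,
\begin{enumerate}[label=\Roman*.]
\item $J_\gamma$ has full column rank;
\item $\theta_0$ is the only solution of $\gamma(\theta)=\gamma(\theta_0)$ in $\mathcal O$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:id}. In particular, for the lags $\{0,1,2,3,4,5,20,50\}$ chosen by Dugo et al.\ (2024b), $M$ is invertible whenever $\cW$ is positive definite.

\section{Conclusion}\label{sec:concl}

The asymptotic theory of the estimator rests on formula \eqref{eq:cov}. It gives smoothness in the parameters, decay in the lag, and the differential equation behind identification. The threshold $3/4$ appears because, below it, the covariances are square summable and the covariance matrix of the sample has norm $o(\sqrt n)$. We have not determined the least number of lags for which Proposition \ref{prop:id} holds.

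\appendix

\section{Asymptotic theory for the GMM estimator}\label{app:gmm}

Put $e_n=\hat\gamma_n-\gamma(\theta_0)$, and let $\|\cdot\|$ be the Euclidean operator norm. Recall that the norm of a symmetric matrix is at most its largest absolute row sum.

\begin{lemma}\label{lem:clt}
We have $e_n\overset{p}{\to}0$. If $\max_iH_i<3/4$, then $n\Cov(e_n)\to\Gamma$ and $\sqrt n\,e_n\overset{d}{\to}N(0,\Gamma)$, with $\Gamma$ given by \eqref{eq:Gamma}.
\end{lemma}

\begin{proof}
Let $\beta=\max(1/4,\,2\max_iH_i-1)$. Thus $0<\beta<1$, and $\beta<1/2$ when $\max_iH_i<3/4$. Let $x_\ell=Y_{\ell\Delta}-\mu$ and $K=\max\cL$, and let $R_n$ be the covariance matrix of $X=(x_1,\dots,x_{n+K})\in\R^{N(n+K)}$. Proposition \ref{prop:cov} gives $|r_{i,j}(\ell)|\le C(1+|\ell|)^{\beta-1}$. Summing along rows, we get
\begin{equation}\label{eq:norm}
\|R_n\|=O(n^\beta).
\end{equation}
Fix a vector $b=(b_{i,j,k})$, and put
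\[
q_\ell=\sum_{i,j,k}b_{i,j,k}\,x^i_{\ell+k}x^j_\ell,
\qquad
S_n=\sum_{\ell=1}^n(q_\ell-\E q_\ell).
\]

\emph{The sample mean.} Replacing $\hat\mu$ by $\mu$ changes $\hat\gamma^k_{i,j;n}$ by three terms, each a product of two averages of at least $n-K$ coordinates of $X$. By \eqref{eq:norm}, these averages are centered Gaussian variables with variance $O(n^{\beta-1})$. Next, replacing $n-k$ by $n$, in both the sum and the denominator, costs $O(1/n)$ in $L^2$. Hence
\begin{equation}\label{eq:red}
\|b^Te_n-S_n/n\|_{L^2}=O(n^{\beta-1}).
\end{equation}
This is always $o(1)$, and it is $o(n^{-1/2})$ when $\beta<1/2$.

\emph{The variance.} By Isserlis' formula for the product of four Gaussian variables, the bracket in \eqref{eq:Gamma} equals $\Cov(x^i_{\ell+k}x^j_\ell,\,x^{i'}_{k'}x^{j'}_0)$. It is $O((1+|\ell|)^{2\beta-2})$, so
\[
\frac{\Var S_n}{n}=\sum_{|\ell|<n}\Big(1-\frac{|\ell|}n\Big)\Cov(q_\ell,q_0)
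\]
is $o(n)$. With \eqref{eq:red}, this proves $e_n\overset{p}{\to}0$. From now on let $\beta<1/2$. Then $\Var S_n/n\to b^T\Gamma b$ by dominated convergence, and \eqref{eq:red} gives $n\Cov(e_n)\to\Gamma$.

\emph{The limit law.} We have $\sum_{\ell=1}^nq_\ell=X^TA_nX$, where $A_n$ is symmetric with absolute row sums at most $\sum|b_{i,j,k}|$. Let $\lambda_m$ be the eigenvalues of $n^{-1/2}R_n^{1/2}A_nR_n^{1/2}$. Diagonalizing this matrix shows that $S_n/\sqrt n$ has the law of $\sum_m\lambda_m(\xi_m^2-1)$, with independent standard normal $\xi_m$. Here
\[
2\sum_m\lambda_m^2=\frac{\Var S_n}n\to b^T\Gamma b,
\qquad
\max_m|\lambda_m|\le\frac{\|A_n\|\,\|R_n\|}{\sqrt n}=O(n^{\beta-1/2})\to0.
\]
Thus $\sum_m|\lambda_m|^3\to0$, and
\[
\E e^{\mathrm iS_n/\sqrt n}
=\prod_m\frac{e^{-\mathrm i\lambda_m}}{\sqrt{1-2\mathrm i\lambda_m}}
=\exp\Big(-\sum_m\lambda_m^2+O\Big(\sum_m|\lambda_m|^3\Big)\Big)
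\to e^{-b^T\Gamma b/2}.
\]
By \eqref{eq:red}, $\E\exp(\mathrm i\sqrt n\,b^Te_n)$ has the same limit. Since $b$ is arbitrary, L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main} (I)]
Let $\bar J(\theta)=\int_0^1J(\theta_0+s(\theta-\theta_0))\,ds$, so that $\hat\gamma_n-\gamma(\theta)=e_n+\bar J(\theta)(\theta-\theta_0)$. With $M_n(\theta)=J(\theta)^T\cW_n\bar J(\theta)$,
\begin{equation}\label{eq:grad}
\tfrac12\nabla\cT_n(\theta)=M_n(\theta)(\theta-\theta_0)+J(\theta)^T\cW_ne_n.
\end{equation}
The matrix $M$ is positive definite. By continuity, there is $\kappa>0$ such that $v^TM_n(\theta)v\ge\kappa|v|^2$ for all $v$, whenever $\theta$ lies in a small ball $B$ and $\cW_n$ is close enough to $\cW$. So, with probability tending to one,
\begin{equation}\label{eq:radial}
\tfrac12(\theta-\theta_0)^T\nabla\cT_n(\theta)\ge|\theta-\theta_0|\,\big(\kappa|\theta-\theta_0|-C|e_n|\big)
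\qquad\text{for all }\theta\in B.
\end{equation}
By Lemma \ref{lem:clt}, the right side is positive on $\partial B$ with probability tending to one. In that case $\cT_n$ decreases as one moves inward from $\partial B$, so its minimizers on $B$ are interior, hence critical. At any critical point in $B$, \eqref{eq:radial} gives $|\theta-\theta_0|\le C|e_n|/\kappa$, which tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main} (II)]
By \eqref{eq:grad}, with probability tending to one,
\[
\sqrt n\,(\hat\theta_n-\theta_0)=-M_n(\hat\theta_n)^{-1}J(\hat\theta_n)^T\cW_n\,\sqrt n\,e_n.
\]
By (I), the matrix multiplying $\sqrt n\,e_n$ converges in probability to $-M^{-1}J_\gamma^T\cW$. Lemma \ref{lem:clt} and Slutsky's theorem give the claim.
\end{proof}

\begin{remark}[Initial conditions and constraints]\label{rem:start}
Uniformly on $B$, $\cT_n$ converges in probability to the function $\cT$ obtained by setting $e_n=0$ and $\cW_n=\cW$. We have $\cT(\theta_0)=0$, and integrating \eqref{eq:radial} for $\cT$ along rays gives $\cT(\theta)\ge\kappa|\theta-\theta_0|^2$. Hence there is a smaller ball $B'$ around $\theta_0$ such that $\max_{B'}\cT_n<\min_{\partial B}\cT_n$ with probability tending to one. A continuous descent started in $B'$ then stays in $B$. It also follows that minimizers over any subset of $B$ containing $\theta_0$ are consistent. So (I) holds for constrained minimization even if $\theta_0$ lies on the boundary of the constraint set.
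\end{remark}

\section{Identification from six lags}\label{app:id}

Let $\partial=d/dt$ and $P_{i,j}=(\alpha_i+\partial)(\alpha_j-\partial)$. We first show that, for $t>0$ and $\theta\in\mathcal O$,
\begin{equation}\label{eq:ode}
P_{i,j}\gamma_{i,j}(t)=c_{i,j}\,t^{H_{i,j}-2},
\qquad
c_{i,j}=\tfrac12\nu_i\nu_j(\rho_{i,j}+\eta_{i,j})H_{i,j}(H_{i,j}-1).
\end{equation}
With $w=w_{i,j}$, the functions
\[
u(t)=\alpha_i\int_{-\infty}^te^{-\alpha_i(t-s)}w(s)\,ds,
\qquad
v(t)=\alpha_j\int_t^\infty e^{-\alpha_j(s-t)}w(s)\,ds
\]
are jointly smooth in $t>0$ and $\theta$. They satisfy $(\alpha_i+\partial)u=\alpha_iw$ and $(\alpha_j-\partial)v=\alpha_jw$. Therefore
\[
P_{i,j}\,\E w(t+Z)=P_{i,j}\,\frac{\alpha_iu+\alpha_jv}{\alpha_i+\alpha_j}
=\alpha_i\alpha_jw+(\alpha_j-\alpha_i)w'=P_{i,j}w+w'',
\]
and \eqref{eq:ode} follows from \eqref{eq:cov}.

We use two consequences of Rolle's theorem (see P\'olya and Szeg\H{o} 1976, Part V). Zeros are counted without multiplicity.
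\begin{enumerate}[label=(\alph*)]
\item \emph{Let $g$ be smooth on $(0,\infty)$, with at most polynomial growth at infinity. If $g$ has at least $m$ zeros, then $P_{i,j}g$ has at least $m-1$ zeros in $(0,\infty)$. A zero of $g$ at $0$ may be counted if $g$ is continuous there.} Indeed, $e^{-\alpha_jt}g$ also vanishes at infinity, so $(\alpha_j-\partial)g$ has at least $m$ positive zeros. Now apply Rolle's theorem to $e^{\alpha_it}(\alpha_j-\partial)g$.
\item \emph{If the real numbers $s_m$ are distinct and the real polynomials $p_m$ are nonzero, a nonempty finite sum $\sum_mt^{s_m}p_m(\log t)$ has fewer than $\sum_m(1+\deg p_m)$ positive zeros.} This follows by induction: divide by $t^{s_1}$ and differentiate in $\log t$.
\end{enumerate}
The growth condition in (a) holds for $\gamma_{i,j}$ and its $\theta$-derivatives, by the bound at the end of Section \ref{sec:model}.

Fix $i$. Write $f=\gamma_{i,i}$, $a=\alpha_i^2$, $h=2H_i$, $c=c_{i,i}$, and $P=P_{i,i}=a-\partial^2$, so that $Pf=ct^{h-2}$. At $\theta_0$ we have $c=\frac12\nu_i^2h(h-1)\ne0$.

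\begin{proof}[Proof of Proposition \ref{prop:id} (I)]
Let a dot denote the derivative at $\theta_0$ along a vector $\dot\theta$ in the kernel of $J_\gamma$. Then $\dot f$ has at least six zeros in $[0,\infty)$. With $\psi(t)=(\dot c+c\dot h\log t)\,t^{h-2}$, differentiating $Pf=ct^{h-2}$ gives
\[
P\dot f=\psi-\dot af,
\qquad
P^2\dot f=\big(a\psi-\dot a\,c\,t^{h-2}\big)-\psi''.
\]
By (a), applied twice, $P^2\dot f$ has at least four positive zeros. Its two terms are $t^{h-2}$ and $t^{h-4}$ times affine functions of $\log t$, so both vanish identically by (b). Since $\psi''=0$ and $\psi\to0$ at infinity, we get $\psi=0$. Hence $\dot c=\dot h=0$, and then $\dot a=0$. Thus $\dot\alpha_i=\dot H_i=\dot\nu_i=0$ for every $i$.

For $i\ne j$, \eqref{eq:ode} now gives $P_{i,j}\dot\gamma_{i,j}=\dot c_{i,j}t^{H_{i,j}-2}$. This function has a zero by (a), so $\dot c_{i,j}=0$. As $H_{i,j}\ne1$, this means $\dot\rho_{i,j}+\dot\eta_{i,j}=0$. Exchanging $i$ and $j$ gives $\dot\rho_{i,j}-\dot\eta_{i,j}=0$. Therefore $\dot\theta=0$.
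\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id} (II)]
Let a tilde mark quantities evaluated at any solution $\theta$. Then $f-\tilde f$ has at least six zeros in $[0,\infty)$. By (a), applied twice,
\[
P\tilde P(f-\tilde f)=\tilde a\,c\,t^{h-2}-a\,\tilde c\,t^{\tilde h-2}
-c(h-2)(h-3)\,t^{h-4}+\tilde c(\tilde h-2)(\tilde h-3)\,t^{\tilde h-4}
\]
has at least four positive zeros, so it vanishes identically by (b). The first two exponents lie in $(-2,0)$ and the last two in $(-4,-2)$, so each pair of terms cancels. Since $c\ne0$, the last pair gives $\tilde h=h$ and $\tilde c=c$, and the first then gives $\tilde a=a$. Thus all marginal parameters agree.

For $i\ne j$, (a) applied to $\gamma_{i,j}-\tilde\gamma_{i,j}$ gives $\tilde c_{i,j}=c_{i,j}$. Together with $\tilde c_{j,i}=c_{j,i}$, this gives $\tilde\rho_{i,j}=\rho_{i,j}$ and $\tilde\eta_{i,j}=\eta_{i,j}$.
\end{proof}

\section*{References}
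\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Amblard, P.-O., J.-F. Coeurjolly, F. Lavancier, and A. Philippe (2010). Basic properties of the multivariate fractional Brownian motion. arXiv:1007.0828.
\item Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274.
\item Barboza, L. A. and F. G. Viens (2017). Parameter estimation of Gaussian stationary processes using the generalized method of moments. \emph{Electron. J. Stat.} 11, 401--439.
\item Cai, C. (2026). Truncated signature information for mixed fractional Brownian paths. arXiv:2606.09121.
\item Cheridito, P., H. Kawaguchi, and M. Maejima (2003). Fractional Ornstein-Uhlenbeck processes. \emph{Electron. J. Probab.} 8, no.~3.
\item Dugo, R., G. Giorgio, and P. Pigato (2024a). The multivariate fractional Ornstein-Uhlenbeck process. arXiv:2408.03051. Numbering follows the version of August 2024.
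\item Dugo, R., G. Giorgio, and P. Pigato (2024b). Multivariate rough volatility. arXiv:2412.14353. Numbering follows the version of May 2026.
\item Garnier, J. and K. S{\o}lna (2017). Correction to Black-Scholes formula due to fractional stochastic volatility. \emph{SIAM J. Financial Math.} 8, 560--588.
\item Gatheral, J., T. Jaisson, and M. Rosenbaum (2018). Volatility is rough. \emph{Quant. Finance} 18, 933--949.
\item Hannan, E. J. (1976). The asymptotic distribution of serial covariances. \emph{Ann. Statist.} 4, 396--399.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Haress, E. M. and Y. Hu (2020). Estimation of all parameters in the fractional Ornstein-Uhlenbeck model under discrete observations. arXiv:2004.05096.
\item Istas, J. and G. Lang (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436.
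\item Lavancier, F., A. Philippe, and D. Surgailis (2009). Covariance function of vector self-similar processes. \emph{Statist. Probab. Lett.} 79, 2415--2421.
\item Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, vol.~IV, chapter 36. Elsevier.
\item P\'olya, G. and G. Szeg\H{o} (1976). \emph{Problems and Theorems in Analysis II}. Springer.
\item Viitasaari, L. (2015). Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences. arXiv:1502.01370.
\end{list}

\end{document}
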